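# Contrastive Cheeger Inequalities: Counting and Finding the Clusters That Distinguish Two Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Embedding Clustering asks for sets of samples that are strongly clustered under one embedding and weakly clustered under another. Existing spectral methods return real-valued directions, with no guarantee that corresponding sets exist. We give an optimal Cheeger-type guarantee for the set problem, for every pair of row-normalized kernels. Suppose there are $k$ disjoint sets, each sending at most an $\eta$ fraction of its similarity outside itself under the first kernel and retaining at most an $\epsilon$ fraction under the second. We find, in polynomial time, $k$ disjoint sets with parameters $O(\sqrt{\eta\log(k/\epsilon)})$ and $7\epsilon$. The first parameter is optimal under the Small-Set Expansion Hypothesis. The main idea is to replace the second kernel by one number per sample. This also yields a localization theorem for arbitrary symmetric matrices and a higher-order Cheeger inequality for pairs of graphs. As a consequence, the KODA spectrum certifies disjoint contrastive clusters down to retention $1/2$, and cannot certify lower retention.

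## 1 Introduction

Embedding models with similar benchmark scores can organize the same data differently. One way to explain the difference is to exhibit groups of samples that one model keeps together and the other mixes with the remaining data.

Wu, Jalali and Farnia (2026) call this task *Contrastive Embedding Clustering*. Given kernel matrices $K_A,K_B$ on a shared reference set, their method KODA solves

$$
\max_{\|x\|=1}\ x^\top K_Ax\qquad\text{subject to}\qquad x^\top K_Bx\le\epsilon \tag{1}
$$

through eigenvectors of $K_A-\lambda K_B$. The earlier SPEC method (Jalali et al., 2025) uses $\lambda=1$. Both methods then display the samples with large coordinates.

The task concerns sets, whereas (1) optimizes over vectors. Jalali et al. show that a suitably separated set makes eigenvectors concentrate on it. Neither paper shows that a large eigenvalue implies a contrastive set, or that $k$ directions imply $k$ different sets. For one kernel, Cheeger inequalities answer such questions. For two kernels, ordinary rounding does not suffice, because the second kernel must be cut heavily while the first is cut lightly.

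We prove three results.

1. **An optimal algorithm for the set problem** (Theorems 4.3 and 4.4). The small eigenvalues of one explicit matrix count contrastive clusters, with no loss in their number in either direction. The clusters can be found in polynomial time.
2. **Localization for arbitrary symmetric matrices** (Theorem 5.1). In particular, for any two graphs, the $k$-th generalized eigenvalue is attained within a factor $O(\log 2k)$ by $k$ disjointly supported vectors. Nothing is assumed about degrees or expansion.
3. **What KODA certifies** (Theorem 5.2 and Proposition 5.3). Its eigenvalues give disjoint contrastive clusters, with a sharp factor-two loss in the second kernel's conductance.

## 2 Related Work

**Contrastive spectral methods.** KODA and SPEC are kernel relatives of contrastive PCA (Abid et al., 2018). We study the passage from their directions to sample subsets.

**Cheeger inequalities for one graph.** Lee, Oveis Gharan and Trevisan (2014) and Louis et al. (2012) obtain $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Li (2026) recently proved the sharp version with exactly $k$ sets. Raghavendra, Steurer and Tetali (2010) find one set of measure $O(\epsilon)$ and conductance $O(\sqrt{\eta\log(1/\epsilon)})$. This is our problem with $k=1$ and $K_B$ the complete graph. Theorem 4.3 allows every $k$ and every $K_B$, and the two logarithms add.

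**Cheeger inequalities for two graphs.** Koutis, Miller and Peng (2023) and Fabila-Carrasco and Sun (2025) relate a generalized eigenvalue to the ratio of two cut values; see also Cucuringu et al. (2016). These inequalities produce one cut and depend on the expansion of one of the graphs. Trevisan (2013) shows that a Cheeger-type guarantee in terms of the ratio alone is impossible under the Unique Games Conjecture. Problem (1) also retains the norm of $x$, which lets us avoid that obstruction without assuming expansion.

## 3 Preliminaries

Throughout, $C,c>0$ are absolute constants that may change between occurrences. Logarithms are natural. In running-time statements, convex programs and eigenproblems are treated as exactly solvable in polynomial time.

### 3.1 Normalized kernels & contrastive clusters

The samples are indexed by $[n]$ and have weights $\mu_i>0$, usually all equal to one. For $V,f\in\mathbb R^n$, write

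$$
V[f]=\sum_iV_if_i^2,\qquad \|f\|^2=\mu[f].
$$

Eigenvalues of quadratic forms are taken relative to this norm. Products of vectors are coordinatewise.

A *graph* is a symmetric matrix $K$ with nonnegative entries. It is *normalized* if its row sums are $\mu_i$. Gaussian kernels and their multi-modal products can be normalized by symmetric Sinkhorn scaling, which preserves positive semidefiniteness. Our theorems do not require that property.

For a normalized graph and a nonempty set $S$, define the *conductance* and *retention*

$$
\phi_K(S)=\frac{\operatorname{cut}_K(S)}{\mu(S)},\qquad
r_K(S)=\frac{\mathbf 1_S^\top K\mathbf 1_S}{\mu(S)}=1-\phi_K(S),
$$

where $\operatorname{cut}_K(S)=\sum_{i\in S,j\notin S}K_{ij}$. Subscripts $A,B$ refer to $K_A,K_B$.

An **$(\eta,\epsilon)$-cluster** is a set with $\phi_A(S)\le\eta$ and $r_B(S)\le\epsilon$. Equivalently, its normalized indicator is feasible for (1) and has value at least $1-\eta$.

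### 3.2 Graph energies & level sets

The Laplacian $L_K$ has quadratic form

$$
\mathcal E_K(f)=\sum_{i<j}K_{ij}(f_i-f_j)^2.
$$

If $K$ is normalized, then $\mathcal E_K(f)=\|f\|^2-f^\top Kf$, which is at most $\|f\|^2$ for $f\ge0$. For such $K$ and $f$, the level sets $S_\tau=\{i:f_i^2>\tau\}$, $\tau>0$, satisfy

$$
\begin{gathered}
\int\mu(S_\tau)\,d\tau=\|f\|^2,\qquad
\int\mathbf 1_{S_\tau}^\top K\mathbf 1_{S_\tau}\,d\tau\le f^\top Kf,\\
\mathcal E_K(f)\le\int\operatorname{cut}_K(S_\tau)\,d\tau\le\sqrt{2\mathcal E_K(f)}\,\|f\|.
\end{gathered}\tag{2}
$$

The inequalities follow from $\min(f_i^2,f_j^2)\le f_if_j$, from $(f_i-f_j)^2\le|f_i^2-f_j^2|$, and from Cauchy–Schwarz.

### 3.3 One-graph Cheeger inequalities

Let $\lambda_k$ be the $k$-th smallest Laplacian eigenvalue of a normalized graph. Cheeger's inequality gives a nontrivial bipartition whose cut is at most $\sqrt{2\lambda_2}$ times the weight of its smaller side. We also use the following result.

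**Fact 3.1** (Lee, Oveis Gharan and Trevisan, 2014). *Every weighted graph with at least $2k$ vertices has $k$ disjoint nonempty sets of conductance at most $C\sqrt{\lambda_{2k}\log 2k}$. They can be found in randomized polynomial time.*

## 4 Contrastive clustering via a per-sample score

### 4.1 Replacing the second kernel by a diagonal matrix

Fix $w>0$, and let $X$ be an optimizer of

$$
\begin{aligned}
\max_X\quad&\sum_{i<j}(K_B-wK_A)_{ij}(1-X_{ij})\\
\text{s.t.}\quad&X\succeq0,\qquad X_{ii}=1,\qquad X_{ij}\ge0.
\end{aligned}\tag{3}
$$

This program re-embeds the samples so that $A$-neighbors stay close and $B$-neighbors become orthogonal. Define the **contrast score** of sample $i$ by

$$
D_i=\sum_j(K_B-wK_A)_{ij}(1-X_{ij}).
$$

For $0<\xi\le1/2$, also define a positive random vector

$$
\psi_i=\exp(t\gamma_i-t^2),\qquad \gamma\sim N(0,X),\qquad t^2=\log(1/\xi). \tag{4}
$$

**Proposition 4.1.** *For any two graphs, the following hold.*

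*(a) Every $f\ge0$ satisfies $D[f]\ge\mathcal E_B(f)-w\mathcal E_A(f)$. Every real $x$ satisfies $D[x]\ge\frac12\mathcal E_B(x)-w\mathcal E_A(x)$.*

*(b) We have $\mathbb E\psi_i^2=1$ and $\mathbb E\psi_i^4=\xi^{-4}$. For every $f$ and $0\le w'\le w/\log(1/\xi)$,*

$$
\mathbb E\left[\frac{\mathcal E_B(f\psi)}{1-\xi}-w'\mathcal E_A(f\psi)\right]\ge D[f]-w'\mathcal E_A(f).
$$

*Proof.* See Appendix B.1.

Part (a) says that one score detects all contrastive clusters, however small. Part (b) converts a high score back into contrast without enlarging the support. It remains to find disjoint regions that have high score and are well separated under $A$.

### 4.2 Disjoint supports for a signed score

The score can be negative. We therefore need a localization result that loses nothing in the balance between its positive and negative parts.

**Proposition 4.2.** *Let $K$ be a graph and $V\in\mathbb R^n$. If $\operatorname{diag}(V)-L_K$ has at least $k$ positive eigenvalues, then there are nonnegative vectors $f_1,\dots,f_k$ with disjoint supports such that*

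$$
V[f_j]>\frac{\mathcal E_K(f_j)}{C\log 2k}\qquad(1\le j\le k).
$$

*They can be found in randomized polynomial time.*

*Proof.* See Appendix B.2.

### 4.3 The contrastive Cheeger inequality

Given $\eta>0$ and $0<\epsilon\le1/8$, compute $D$ with $w=\epsilon/\eta$ and put

$$
H=\frac w2L_A+\operatorname{diag}(\mu-D).
$$

**Theorem 4.3.** *Let $K_A,K_B$ be normalized, and let $\widehat k$ be the number of eigenvalues of $H$ below $4\epsilon$.*

*(a) Every family of disjoint $(\eta,\epsilon)$-clusters has at most $\widehat k$ members.*

*(b) For every $1\le k\le\widehat k$, there are $k$ disjoint*

$$
\left(C\sqrt{\eta\log(k/\epsilon)},\ 7\epsilon\right)\text{-clusters}.
$$

*Algorithm 1 finds them in expected time polynomial in the input size and $1/\epsilon$.*

*Proof.* See Appendix B.3.

> **Algorithm 1: Contrastive clustering by scoring and localization**
>
> 1. Solve (3) with $w=\epsilon/\eta$ and compute $D$.
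> 2. Apply Proposition 4.2 to $K=\frac w2K_A$ and $V=D-(1-4\epsilon)\mu$.
> 3. For each resulting $f_j$, draw $\psi$ from (4) with $\xi=\epsilon$ and inspect the level sets of $f_j\psi$. Repeat until one meets the stated bounds.
> 4. Return the $k$ selected sets.

The bounds do not depend on the number of samples or the sizes of the clusters. No eigengap is required.

### 4.4 Optimality of the guarantee

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) asserts that, for every $\zeta>0$, there is $\delta>0$ for which the following cases are NP-hard to distinguish: some set of measure $\delta$ has conductance at most $\zeta$, or all such sets have conductance at least $1-\zeta$.

**Theorem 4.4.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $k\ge1$ and $0<\epsilon\le10^{-3}$, and let $\eta>0$ be sufficiently small in terms of $k,\epsilon$. No randomized polynomial-time algorithm, given normalized graphs with $k$ disjoint $(\eta,\epsilon)$-clusters, finds $k$ disjoint*

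$$
\left(c\sqrt{\eta\log(k/\epsilon)},\ \sqrt\epsilon\right)\text{-clusters}.
$$

*Proof.* See Appendix B.4.

## 5 Cluster guarantees for kernel-difference spectra

### 5.1 Localization for arbitrary symmetric matrices

Every real symmetric matrix has the form $\operatorname{diag}(V)-L_A+L_B$. Take $V$ to be its row sums, and take $K_A,K_B$ to be the positive and negative parts of its off-diagonal entries. The next theorem therefore also covers unnormalized kernel differences.

**Theorem 5.1.** *Let $K_A,K_B$ be any graphs, $V\in\mathbb R^n$, and $0<\xi\le1/2$. If $\operatorname{diag}(V)-L_A+L_B$ has at least $k$ positive eigenvalues, then there are $k$ nonnegative vectors with disjoint supports, each satisfying*

$$
V[f]-\frac{\mathcal E_A(f)}{C\log(k/\xi)}+\frac{2}{1-\xi}\mathcal E_B(f)>0.
$$

*Proof.* See Appendix B.5.

For example, let $\sigma>0$ and suppose that $\mathcal E_A\le\sigma\mathcal E_B$ on a $k$-dimensional subspace where $\mathcal E_B$ is positive definite. Apply the theorem to $K_A/(2\sigma)$, $K_B$ and $V=0$. It gives $k$ disjointly supported vectors with

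$$
\mathcal E_A(f)<C\sigma\log(2k)\,\mathcal E_B(f).
$$

### 5.2 A higher-order Cheeger inequality for two graphs

For normalized graphs and $\lambda>0$,

$$
K_A-\lambda K_B=(1-\lambda)\operatorname{diag}(\mu)+\lambda(L_B-L_A/\lambda).
$$

Thus the $k$-th largest eigenvalue of the matrix used by KODA is $1-\lambda+\lambda\beta_k(\lambda)$, where $\beta_k(\lambda)$ is the $k$-th largest eigenvalue of $L_B-L_A/\lambda$.

**Theorem 5.2.** *Let $K_A,K_B$ be normalized, $\beta>0$, and $0<\xi\le1/2$.*

*(a) If $\beta_k(\lambda)\ge\beta$, then there are $k$ disjoint sets with*

$$
\phi_A(S)\le\frac C\xi\sqrt{\lambda\log(k/\xi)},\qquad \phi_B(S)\ge(1-\xi)\frac\beta2.
$$

*(b) Under the same assumption, there are $k$ disjoint sets with*

$$
\frac{\operatorname{cut}_A(S)}{\operatorname{cut}_B(S)}\le C\sqrt{\frac{\lambda\log 2k}{\beta}}.
$$

*(c) Conversely, if $3k$ disjoint sets have $\phi_A\le\lambda\beta/8$ and $\phi_B\ge\beta$, then $\beta_k(\lambda)\ge\beta/4$.*

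*Proof.* See Appendix B.6.

When $K_B$ is the complete graph, part (a) gives the one-graph bound $O(\sqrt{\lambda_{k+1}\log 2k})$. The cycle and the noisy hypercube (Lee et al., 2014) therefore show that the square root and the logarithm are necessary.

**Implications for KODA.** Suppose $K_B\succeq0$ and KODA returns $T$ orthonormal directions, each feasible for (1) with value at least $1-\eta$. Put $\lambda=\eta/\xi$. On their span, the positive semidefinite form $K_B+L_A/\lambda$ has trace at most $(\epsilon+\xi)T$. Hence

$$
\beta_{\lceil T/2\rceil}(\lambda)\ge1-2\epsilon-2\xi.
$$

When the right side is positive, part (a) gives $\lceil T/2\rceil$ disjoint sets with $\phi_A=O_\xi(\sqrt{\eta\log 2T})$ and $r_B\le\frac12+\epsilon+2\xi$.

### 5.3 The factor two is unavoidable

**Proposition 5.3.** *For every $m\ge2$, there are two pairs of normalized positive semidefinite kernels, related by one orthogonal change of basis, with $\beta_m(\lambda)=1$ for all $\lambda$. In the first pair, every set has $r_B\ge1/2$. The second has $m+1$ disjoint $(0,1/(m+1))$-clusters.*

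*Proof.* See Appendix B.7.

The two pairs have the same values in (1) and the same spectrum of $K_A-\lambda K_B$ for every $\lambda$. Consequently, these quantities cannot certify retention below $1/2$. The entrywise constraints in (3) supply the information that they lack.

## 6 Conclusion and Limitations

A per-sample score reduces contrastive clustering to a spectral problem on one graph. The reduction preserves the number of clusters and gives the optimal Cheeger-type guarantee. It also identifies both the set-level meaning and the limit of kernel-difference eigenvalues.

The conductance results require row-normalized kernels, and Theorem 4.3 is informative when $\eta\log(k/\epsilon)$ is small. The returned clusters need not coincide with a particular planted family. The lower bound is conditional and concerns general normalized graphs. Finally, (3) has order $n^2$ variables. We report no experiments, and a near-linear-time version remains open.

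## A Additional Related Works

**Rounding tools.** Nonnegative inner products are standard in small-set expansion relaxations (Raghavendra, Steurer and Tetali, 2010; Bansal et al., 2014). The multiplier (4) is the positive random feature map of Choromanski et al. (2021), closely related to the Gaussian rounding of Barak et al. (2008). Our use of the relaxation differs in that one optimizer serves every cluster simultaneously.

**Analytic tools.** Identity (7) below is the classical ground-state transform. Replacing a signed potential by a positive one has precedents in Maz'ya and Verbitsky (2002) and Grigor'yan et al. (2016). Applying a Cheeger inequality to a smoothed Markov operator is in the spirit of Miclo (2015).

**The exact number of sets.** Step 3 in Appendix B.2 recovers the one-graph inequality of Li (2026), for which we claim no novelty. We include a proof because we need a polynomial-time form. Its local search is in the spirit of Oveis Gharan and Trevisan (2014).

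## B Proofs

### B.1 Proof of Proposition 4.1

**(a)** Let $f\ge0$. For small $\tau>0$, the matrix

$$
X^\tau_{ij}=\sqrt{1-\tau f_i^2}\sqrt{1-\tau f_j^2}\,X_{ij}+\tau f_if_j
$$

is feasible for (3). At $\tau=0$,

$$
2\frac{d}{d\tau}X^\tau_{ij}=(1-X_{ij})(f_i^2+f_j^2)-(f_i-f_j)^2.
$$

Optimality of $X$ gives

$$
\sum_{i<j}(K_B-wK_A)_{ij}\left[(1-X_{ij})(f_i^2+f_j^2)-(f_i-f_j)^2\right]\ge0,
$$

which is the first claim. For real $x$, add this claim for $x_+$ and $x_-$, and use

$$
\tfrac12\mathcal E_K(x)\le\mathcal E_K(x_+)+\mathcal E_K(x_-)\le\mathcal E_K(x).
$$

**(b)** Gaussian integration gives the stated moments and $\kappa_{ij}:=\mathbb E\psi_i\psi_j=\xi^{1-X_{ij}}$. Since $0\le X_{ij}\le1$, concavity of $z\mapsto1-\xi^z$ gives

$$
(1-\xi)(1-X_{ij})\le1-\kappa_{ij}\le\log(1/\xi)(1-X_{ij}).
$$

Moreover,

$$
\mathbb E(f_i\psi_i-f_j\psi_j)^2=(1-\kappa_{ij})(f_i^2+f_j^2)+\kappa_{ij}(f_i-f_j)^2.
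$$

On $B$-edges use the lower bound and $\kappa_{ij}\ge0$. On $A$-edges use the upper bound and $\kappa_{ij}\le1$. Summing, with $w'\log(1/\xi)\le w$, proves (b). ∎

### B.2 Proof of Proposition 4.2

Consider the following statements for $k'\le k$. Each includes a randomized polynomial-time algorithm.

- **Sets$(k,k')$:** Every loopless graph with positive degrees and $\lambda_k\le t$, where $t>0$, has $k'$ disjoint sets of conductance at most $C\sqrt{t\log 2k}$. Here the vertex weights are the degrees.
- **Vectors$(k,k')$:** Under the hypothesis of Proposition 4.2, there are $k'$ vectors as in its conclusion.

Sets$(k,\lceil k/2\rceil)$ follows from Fact 3.1. Apply that fact to two disjoint copies of the graph. Restrict each of the $k$ sets to a copy in which its conductance is no larger. One copy receives at least $\lceil k/2\rceil$ sets.

Steps 1 and 2 show that Sets$(k,k')$ implies Vectors$(k,k')$. Step 3 derives Sets$(k,k)$ from Vectors$(s,\lceil s/2\rceil)$ for $s\le k$. A second application of Steps 1 and 2 then finishes the proof. We omit the subscript $K$.

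**Step 1: Nonnegative weights.** Assume Sets$(k,k')$. Let $U\ge0$, and suppose that every nonzero $x$ in a $k$-dimensional space $W$ satisfies

$$
U[x]>0,\qquad \mathcal E(x)\le2U[x].
$$

We construct $k'$ nonnegative vectors with disjoint supports and

$$
U[g]>0,\qquad \mathcal E(g)\le\Gamma U[g],\qquad \Gamma=C\log 2k\ge1. \tag{5}
$$

Delete the connected components on which $U$ vanishes. This preserves the hypothesis. Identifying $U$ with its diagonal matrix, put

$$
R=(U+L/\Gamma)^{-1}U,\qquad \widetilde K=UR.
$$

The matrix $U+L/\Gamma$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Also $R\mathbf 1=\mathbf 1$. Thus $\widetilde K$ is a positive semidefinite graph on $\{i:U_i>0\}$, with degrees $U_i$. Completing the square gives

$$
U[x]-x^\top\widetilde Kx=\min_y\bigl\{U[x-y]+\mathcal E(y)/\Gamma\bigr\}, \tag{6}
$$

with minimizer $y=Rx$. Taking $y=x$ for $x\in W$ shows that $\lambda_k(\widetilde K)\le2/\Gamma$.

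The bipartite double cover of $\widetilde K$ is loopless, and its spectrum contains that of $\widetilde K$. For a large enough constant in $\Gamma$, it has $k'$ disjoint sets of conductance at most $1/100$.

For one such set, let $S^0,S^1$ be its two layers, and put

$$
u=\tfrac12(\mathbf 1_{S^0}+\mathbf 1_{S^1}),\qquad m=\sum_iU_iu_i>0.
$$

Positive semidefiniteness and the conductance bound give

$$
m\ge U[u]\ge u^\top\widetilde Ku\ge\mathbf 1_{S^0}^\top\widetilde K\mathbf 1_{S^1}\ge0.99m.
$$

As $u$ takes values in $\{0,\frac12,1\}$, the set $\{u=1\}$ has $U$-weight $2U[u]-m\ge0.98m$. By (6), $y=Ru$ satisfies

$$
U[u-y]+\mathcal E(y)/\Gamma\le0.01m.
$$

Set $g=(y-\frac12)_+$. Then $\mathcal E(g)\le0.01\Gamma m$, and the triangle inequality gives

$$
\sqrt{U[g]}\ge\tfrac12\sqrt{0.98m}-\sqrt{0.01m}\ge0.39\sqrt m.
$$

This proves (5). The $k'$ vectors $u$ sum to at most $\mathbf 1$, and hence so do the nonnegative vectors $y$. The vectors $g$ therefore have disjoint supports.

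**Step 2: Signed weights.** Suppose $V[x]>\mathcal E(x)$ for all nonzero $x$ in a $k$-dimensional space $W$. Put $\alpha=1/(2\Gamma)$ and $M=\operatorname{diag}(V)-\alpha L$.

Let $h$ maximize $h^\top Mh$ over $[0,1]^n$. The off-diagonal entries of $M$ are nonnegative, so this is a concave maximization in the variables $h_i^2$. Define $U_i=h_i(Mh)_i$. A positive coordinate of $h$ can be decreased, so optimality implies $U\ge0$.

We claim that $x^\top Mx\le U[x]$ for every $x$. For small $\tau>0$, put

$$
y_i=h_i\sqrt{1-\tau x_i^2},\qquad z_i=\sqrt{y_i^2+\tau x_i^2}\in[0,1].
$$

Cauchy–Schwarz gives $z_iz_j\ge y_iy_j+\tau x_ix_j$, with equality for $i=j$. Therefore

$$
h^\top Mh\ge z^\top Mz\ge y^\top My+\tau x^\top Mx
=h^\top Mh+\tau\bigl(x^\top Mx-U[x]\bigr)+O(\tau^2),
$$

which proves the claim.

For nonzero $x\in W$, it follows that $U[x]>(1-\alpha)\mathcal E(x)\ge\mathcal E(x)/2$. Step 1 supplies $k'$ vectors $g$ satisfying (5). Direct expansion gives

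$$
(gh)^\top M(gh)=U[g]-\alpha\sum_{i<j}K_{ij}h_ih_j(g_i-g_j)^2. \tag{7}
$$

The right side is at least $U[g]-\alpha\mathcal E(g)\ge U[g]/2>0$. The vectors $f=gh$ prove Vectors$(k,k')$.

**Step 3: From half the sets to all of them.** Consider a graph with degrees $\mu$ and $\lambda_k\le t$. Let $W$ be a $k$-dimensional space on which $\mathcal E(x)\le t\|x\|^2$. Let $C_0$ be the constant in Vectors$(s,\lceil s/2\rceil)$, and put

$$
\theta=\sqrt{4C_0t\log 2k},\qquad \varphi=4\theta.
$$

Call a nonempty set *good* if $\operatorname{cut}(S)\le\varphi\mu(S)$. We maintain a family of disjoint, inclusion-minimal good sets, initially empty. A minimal good subset of a good set can be found by repeated minimum cuts: minimize $\operatorname{cut}(T)-\varphi\mu(T)$ over its subsets, with one vertex forced in and another forced out.

Call a member $S$ *rigid* if

$$
\sum_{i<j,\ i,j\in S}K_{ij}(x_i-x_j)^2\ge100t\,\|x\mathbf 1_S\|^2
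\quad\text{whenever}\quad\sum_{i\in S}\mu_ix_i=0.
$$

If $S$ is not rigid, apply Cheeger's inequality inside $S$, adding loops to preserve the degrees. It gives a nontrivial partition $S=T\sqcup T'$ whose crossing weight $e$ is at most $\sqrt{200t}\min\{\mu(T),\mu(T')\}$. By minimality, $T'$ is not good, so

$$
\operatorname{cut}(T)=\operatorname{cut}(S)+2e-\operatorname{cut}(T')\le\bigl(\varphi+2\sqrt{200t}\bigr)\mu(T).
$$

The same bound holds for $T'$.

Suppose the family has $a$ rigid members and $b$ others. If $a+2b\ge k$, split the others and stop. Otherwise we enlarge the family as follows.

Let $Z$ be the union of the rigid members. The vectors in $W$ with weighted mean zero on every rigid member form a space of dimension at least $s=k-a>2b$. On this space,

$$
\|x\mathbf 1_Z\|^2\le\frac{\mathcal E(x)}{100t}\le\frac{\|x\|^2}{100}.
$$

Thus $V=2t\mu(\mathbf 1-11\cdot\mathbf 1_Z)$ satisfies $V[x]>\mathcal E(x)$ for its nonzero vectors. Vectors$(s,\lceil s/2\rceil)$ gives at least $b+1$ disjointly supported nonzero vectors $f\ge0$ with

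$$
11\|f\mathbf 1_Z\|^2\le\|f\|^2,\qquad 2\mathcal E(f)\le\theta^2\|f\|^2.
$$

By (2), each has a nonempty level set $N$ satisfying

$$
\operatorname{cut}(N)/\theta+11\mu(N\cap Z)\le2\mu(N). \tag{8}
$$

We now remove $Z$ from $N$. If a rigid member $S$ meets $N$, minimality gives $\operatorname{cut}(S\setminus N)\ge\varphi\mu(S\setminus N)$. The cut inequality

$$
\operatorname{cut}(N\setminus S)+\operatorname{cut}(S\setminus N)\le\operatorname{cut}(N)+\operatorname{cut}(S)
$$

then yields $\operatorname{cut}(N\setminus S)\le\operatorname{cut}(N)+\varphi\mu(N\cap S)$. Removing the rigid members one at a time and using (8), we obtain

$$
\operatorname{cut}(N\setminus Z)\le\left(2\theta+\frac{2\varphi}{11}\right)\mu(N),\qquad
\mu(N\setminus Z)\ge\frac9{11}\mu(N).
$$

Since $\varphi=4\theta$, the set $N\setminus Z$ is good. Replace the $b$ nonrigid members by minimal good subsets of these new sets. The family grows by at least one, so the procedure stops within $k$ rounds. This proves Sets$(k,k)$. ∎

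### B.3 Proof of Theorem 4.3

**(a)** For an $(\eta,\epsilon)$-cluster $S$, Proposition 4.1(a) gives

$$
D[\mathbf 1_S]\ge(1-\epsilon-w\eta)\mu(S)=(1-2\epsilon)\mu(S).
$$

For disjoint sets in any graph,

$$
\mathcal E_K\Bigl(\sum_jc_j\mathbf 1_{S_j}\Bigr)\le2\sum_jc_j^2\operatorname{cut}_K(S_j). \tag{9}
$$

On the span of the indicators of disjoint clusters, we therefore have $D[x]\ge(1-2\epsilon)\|x\|^2$ and $\mathcal E_A(x)\le2\eta\|x\|^2$. Hence $x^\top Hx\le3\epsilon\|x\|^2$, and the min–max principle proves (a).

**(b)** Put $V=D-(1-4\epsilon)\mu$. The matrix

$$
\operatorname{diag}(V)-\tfrac w2L_A=4\epsilon\operatorname{diag}(\mu)-H
$$

has at least $k$ positive eigenvalues. Proposition 4.2 gives $k$ disjointly supported vectors $f\ge0$ with $V[f]>w'\mathcal E_A(f)$, where

$$
w'=\frac{w}{C\log(k/\epsilon)}\le\frac w{\log(1/\epsilon)}.
$$

Fix one of them. Take $\xi=\epsilon$, put $g=f\psi$, and define

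$$
Y=\frac{\mathcal E_B(g)}{1-\epsilon}-w'\mathcal E_A(g)-(1-5\epsilon)\|g\|^2.
$$

Proposition 4.1(b) gives $\mathbb EY\ge\epsilon\|f\|^2$. Also $Y\le2\|g\|^2$, and Minkowski's inequality gives $\mathbb E\|g\|^4\le\epsilon^{-4}\|f\|^4$. By Cauchy–Schwarz,

$$
\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY_+^2}\ge\frac{\epsilon^6}4.
$$

When $Y>0$, substituting $\mathcal E_B(g)=\|g\|^2-g^\top K_Bg$ yields

$$
g^\top K_Bg+\frac{w'}2\mathcal E_A(g)<6\epsilon\|g\|^2.
$$

Put $\theta=\sqrt{24\epsilon/w'}=O(\sqrt{\eta\log(k/\epsilon)})$. By (2), the level sets of $g$ satisfy

$$
\int\left(\frac{\mathbf 1_{S_\tau}^\top K_B\mathbf 1_{S_\tau}}\epsilon+\frac{\operatorname{cut}_A(S_\tau)}\theta\right)d\tau\le7\int\mu(S_\tau)\,d\tau.
$$

Some nonempty level set therefore has $r_B\le7\epsilon$ and $\phi_A\le7\theta$. It lies in the support of $f$, so the $k$ selected sets are disjoint. Each requires at most $4\epsilon^{-6}$ trials in expectation. ∎

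### B.4 Proof of Theorem 4.4

Normalize the total vertex weight to one. We use the main theorem of Raghavendra, Steurer and Tulsiani (2012), combined with the standard estimate for Gaussian expansion. There is an absolute $c_0>0$ such that, for every integer $q\ge2$, every $\delta>0$ and all sufficiently small $\eta$, the following cases are hard to distinguish under the Small-Set Expansion Hypothesis:

- **Yes:** There are $q$ disjoint sets, each of weight $1/q$ and conductance at most $\eta$.
- **No:** Every set of weight $\rho\in[\delta,1/2]$ has conductance at least $c_0\sqrt{\eta\log(1/\rho)}$.

Take $q=\max\{k,\lceil2/\epsilon\rceil\}$ and $\delta=\epsilon/(4q)$, and let $K_A$ be the given graph. Suppose the excluded algorithm exists, and write $\theta=c\sqrt{\eta\log(k/\epsilon)}$.

Maintain a set $R$, initially empty. Define $K_B$ to have loops of weight $\mu_i$ on $R$, entries $\mu_i\mu_j/\mu(R^c)$ on $R^c\times R^c$, and zeros elsewhere. It is normalized, and

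$$
r_B(S)=\frac{\mu(S\cap R)+\mu(S\setminus R)^2/\mu(R^c)}{\mu(S)}.
$$

In the Yes case, while $\mu(R)\le\delta$, each promised set has retention at most $q\delta+1/(q(1-\delta))\le\epsilon$. The algorithm therefore returns $k$ disjoint $(\theta,\sqrt\epsilon)$-clusters. Outputs can be checked, so its failure probability can be made negligible by repetition.

Let $S$ be the lightest returned set. Its retention bound gives $\mu(S\cap R)\le\mu(S)/2$, and consequently

$$
\mu(S)\le\min\{1/k,\,4\sqrt\epsilon\}.
$$

Add $S$ to $R$, and repeat until $\mu(R)>\delta$. There are at most $n$ rounds. At least half the weight of each added set is new, so subadditivity of cuts gives $\phi_A(R)\le2\theta$.

The final weight $\rho=\mu(R)$ satisfies

$$
\delta<\rho\le\min\{2/k,\,8\sqrt\epsilon\}<\tfrac12.
$$

Thus $\rho^3\le128\epsilon/k$. Since $k/\epsilon\ge1000$, this implies $\log(1/\rho)\ge\frac1{12}\log(k/\epsilon)$. For sufficiently small absolute $c$, no such $R$ exists in the No case. The procedure distinguishes the two cases, a contradiction. ∎

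### B.5 Proof of Theorem 5.1

Construct $D$ and $\psi$ for the graphs $K_A,2K_B$, with $w=1/2$. Proposition 4.1(a) gives $D[x]\ge\mathcal E_B(x)-\frac12\mathcal E_A(x)$. Hence $\operatorname{diag}(V+D)-\frac12L_A$ has at least $k$ positive eigenvalues.

Proposition 4.2 supplies $k$ disjointly supported vectors $g\ge0$ with

$$
(V+D)[g]>w'\mathcal E_A(g),\qquad w'=\frac1{C\log(k/\xi)}\le\frac{w}{\log(1/\xi)}.
$$

Since $\mathbb EV[g\psi]=V[g]$, Proposition 4.1(b) yields

$$
\mathbb E\left[V[g\psi]+\frac{2\mathcal E_B(g\psi)}{1-\xi}-w'\mathcal E_A(g\psi)\right]>0.
$$

For each $g$, choose a realization with positive value and take $f=g\psi$. ∎

### B.6 Proof of Theorem 5.2

Apply Theorem 5.1 to $K_A/\lambda$, $K_B$ and $V=-(1-\xi)\beta\mu$. We obtain $k$ disjointly supported vectors $f\ge0$ with

$$
b:=\frac{\mathcal E_B(f)}{\|f\|^2}>(1-\xi)^2\frac\beta2,\qquad
\mathcal E_A(f)\le C\lambda\log(k/\xi)\,\mathcal E_B(f). \tag{10}
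$$

For (a) and (b), it suffices to find a suitable level set of each $f$.

**(a)** Write $f=\sum_\ell c_\ell\mathbf 1_{T_\ell}$, with $c_\ell>0$ and nested nonempty sets $T_\ell$. Let $f'$ be the sum of the terms with $\phi_B(T_\ell)\ge(1-\xi)^2b$, and put $f''=f-f'$.

Every nonempty level set of $f''$ has $B$-conductance below $(1-\xi)^2b$. By (2),

$$
\mathcal E_B(f'')\le(1-\xi)^2b\|f''\|^2\le(1-\xi)^2\mathcal E_B(f).
$$

Since $\sqrt{\mathcal E_B}$ is a seminorm and $f'\ge0$,

$$
\|f'\|^2\ge\mathcal E_B(f')\ge\xi^2\mathcal E_B(f).
$$

Nestedness gives $|f'_i-f'_j|\le|f_i-f_j|$, so $\mathcal E_A(f')\le\mathcal E_A(f)$. By (2) and (10), some nonempty level set of $f'$ has

$$
\phi_A\le\frac C\xi\sqrt{\lambda\log(k/\xi)}.
$$

Every such level set has $\phi_B\ge(1-\xi)^4\beta/2$. Replacing $\xi$ by $\xi/4$ proves (a).

**(b)** Take $\xi=1/2$. Equations (2) and (10) give

$$
\int\operatorname{cut}_A(S_\tau)\,d\tau
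\le C\sqrt{\frac{\lambda\log 2k}\beta}\,\mathcal E_B(f)
\le C\sqrt{\frac{\lambda\log 2k}\beta}\int\operatorname{cut}_B(S_\tau)\,d\tau.
$$

The last integral is positive, so some level set has the required ratio.

**(c)** Represent $\mathcal E_B$ on the span of the $3k$ indicators in the basis $\mathbf 1_{S_j}/\sqrt{\operatorname{cut}_B(S_j)}$. The resulting matrix has unit diagonal, and its ordinary eigenvalues lie in $[0,2]$ by (9). Its trace is $3k$, so at least $k$ of them are at least $1/2$.

On the corresponding subspace, $\mathcal E_B(x)\ge\frac\beta2\|x\|^2$. Equation (9) also gives $\mathcal E_A(x)/\lambda\le\frac\beta4\|x\|^2$. The min–max principle proves (c). ∎

### B.7 Proof of Proposition 5.3

Take $n=2m$, $\mu=\mathbf 1$ and $K_A=I$. In both pairs, let $K_B$ average over the blocks of a partition. The first partition has $m$ blocks of size two. The second has one block of size $m+1$ and $m-1$ singletons.

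Both matrices $K_B$ are orthogonal projections of rank $m$, so the pairs are orthogonally equivalent. Since $L_A=0$, both have $\beta_m(\lambda)=1$.

In the first pair, every diagonal entry of $K_B$ equals $1/2$, so every set has retention at least $1/2$. In the second, each sample in the large block is a $(0,1/(m+1))$-cluster. ∎
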